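# Marginal-Preserving Velocity Fields Give Runge–Kutta Samplers Any Terminal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path of densities is generated by many velocity fields, and a numerical solver does not treat them alike. Obzherin and Khrulkov showed that the terminal Wasserstein error has order $q$ if the field satisfies a hierarchy of cancellation conditions, and left general existence open. We obtain the terminal estimate without those conditions. For every smooth positive density path on a torus of dimension $d\ge2$ and every $q$, one smooth field generates the path and gives Euler, Heun and RK4 simultaneously an error $O(N^{-q})$. The field does not depend on the number $N$ of steps. The estimate holds for individual particles and in every $C^m$ norm. Unless the path is identically uniform, the field can be obtained from any given one by a change in an arbitrarily short time window that keeps the noise-to-sample map. A test on the stability function extends the result to other Runge–Kutta methods.

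## 1. Why Errors Need Not Cancel at Every Step

A flow-based sampler draws $X_0\sim\rho_0$ and integrates $\dot X_t=v_t(X_t)$ up to time $T$. The exact laws $\rho_t$ do not determine $v$. Obzherin and Khrulkov (2026a) use this freedom to raise the order of convergence in law. They require the leading errors of each step to leave the density unchanged. For a general path, no field meets this requirement at high order (Proposition 3).

A sampler returns only its last state. Can we choose the field so that errors made at different times cancel one another?

**A simple example: three rotations that are undone.** Let $\rho_t=\mathcal N(0,e^{2t}I_3)$ and $v(x)=x$. Let $A_i$ generate rotation about the $i$th axis, so that $\sum_iA_i^2=-2I$. Take smooth angles $\theta_i$ with disjoint compact supports in $(0,T)$, and put
$$w_t(x)=x+\sum_i\dot\theta_i(t)A_ix.$$
This field has the same marginals as $v$ and the same terminal map $x\mapsto e^Tx$. Euler's terminal map, with step $h$, is
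$$e^T\Big[I-\frac h2\Big(TI+\sum_iA_i^2\int_0^T\dot\theta_i^2\,dt\Big)\Big]+O(h^2).$$
No rotation corrects the error along its own axis. Yet the choice $\int\dot\theta_i^2\,dt=T/2$ removes the whole first-order terminal error, for every particle.

**What stays fixed.** We keep the density path, the solver, the grid and the number of field evaluations. We also keep the exact initial-to-final pairing, which matters for tasks such as inversion.

**Contributions.**

1. **Any order, for every path.** The terminal conclusion of the order theorem of Obzherin and Khrulkov is attainable for every $q$ and every $d\ge2$, with no cancellation hypothesis.
2. **Particles and several solvers.** The order holds for the sampling map itself. A single field serves Euler, Heun and RK4.
3. **Extensions and boundaries.** Smoothly graded grids are covered. Fields that depend smoothly on the step size converge faster than every power. Counterexamples delimit the hypotheses.

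Proofs and detailed attribution are in the supplement.

## 2. What It Means to Keep the Path and the Pairing Fixed

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. A *path* is a smooth, strictly positive family of probability densities $\rho_t$, $0\le t\le T$. A *representative* is a smooth field $v$ with
$$\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0.$$
Its flow map from $0$ to $T$ is $\Phi^v$. Two representatives have the same pairing when these maps agree.

A *method* is an explicit or implicit Runge–Kutta tableau with $\sum_ib_i=1$ and $c_i=\sum_ja_{ij}$. Applying $N$ steps of length $h=T/N$ to a field $w$ gives a map $\Phi_N^w$, defined for large $N$. The numerical law is $\rho_N^w=(\Phi_N^w)_\#\rho_0$. Maps are compared through their lifts to $\mathbb R^d$. Fields are extended smoothly if a stage time falls outside $[0,T]$.

Each method has a modified field $w+\sum_{j\ge1}h^jE_j[w]$, in which $E_j[w]$ is a polynomial in $w$ and its derivatives. One step agrees with the flow of the truncation at $j=k$ up to $O(h^{k+2})$ (Hairer, Lubich and Wanner, 2006, Chapter IX). For a method of order $p$, the theorem of Obzherin and Khrulkov gives $W_2(\rho_N^w,\rho_T)=O(N^{-q})$ provided that
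$$\operatorname{div}(\rho_tE_j[w])=0\qquad\text{for all }t\text{ and }p\le j<q.\tag{1}$$

## 3. Which Orders Can a Fixed Field Reach?

Our hypothesis concerns the tableau only. Let $\Sigma$ be the set of nonempty finite sums of indices $j$ with $E_j\not\equiv0$. Its *generating orders* are $J=\Sigma\setminus(\Sigma+\Sigma)$. Expand the stability function as
$$\log R(z)=z+\sum_{j\ge1}\beta_jz^{j+1}.$$
A finite family of methods is *nondegenerate* if each method has $\beta_j\ne0$ for all $j\in J$, and the sets $J$ are pairwise disjoint. The family {Euler, Heun, RK4} is nondegenerate; Section 4 gives more examples.

**Theorem 1 (Arbitrary terminal order).** *Let $v$ represent a path $\rho$. Let $I\subset(0,T)$ be an open interval containing a time at which $\rho_t$ is not uniform. Fix a nondegenerate family and an integer $q\ge2$. There is a smooth field $w$, independent of $N$, such that:*

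1. *$w$ represents $\rho$, and $w-v$ is compactly supported in $I\times\mathbb T^d$;*
2. *$\Phi^w=\Phi^v$;*
3. *for every method of the family and every $m$,*
$$\|\Phi_N^w-\Phi^v\|_{C^m}=O(N^{-q}).$$

**Corollary 2 (Unconditional marginal order).** *For every path, nondegenerate family and $q$, there is a representative $w$, independent of $N$, such that for every method of the family and every $m$,*
$$W_2(\rho_N^w,\rho_T)+\|\rho_N^w-\rho_T\|_{C^m}=O(N^{-q}).$$

**How the correction is built.** The first $q-1$ error coefficients form an element of a nilpotent group, and successive time intervals multiply their errors. We first show that suitable fields can be perturbed to produce any small change in this element. We then freeze the density and consider motions that return each particle to its start. Such loops produce every element of the group. A fast loop therefore cancels nearly all of the sampler's error, and a small perturbation removes the rest.

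## 4. Why the Solver and the Observation Time Matter

Each method below is nondegenerate on its own (Appendix E). Any selection with disjoint generating orders can be corrected by one field.

| Method | Generating orders |
|---|---|
| Any method of order exactly one, including explicit and implicit Euler | $\{1\}$ |
| Any explicit method with $p$ stages and order $p$, including Heun, midpoint and RK4 | $\{p,\dots,2p-1\}$ |
| Fifth-order Dormand–Prince, with fixed steps | $\{5,\dots,9\}$ |
| Trapezoidal rule; implicit midpoint | $\{2\}$ |

Theorem 1 cannot be obtained by solving (1), and neither part of nondegeneracy can simply be dropped.

**Proposition 3 (Boundaries).**

*(a) In each dimension there is a path for which no representative satisfies (1) for Euler with $q>d$.*

*(b) Theorem 1 fails at $q=3$ for any method of order exactly two with $\beta_2=0$.*

*(c) It also fails at $q=3$ for the pair consisting of Heun and explicit midpoint.*

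## 5. From Uniform Grids to Schedules and Step-Dependent Fields

Samplers often use unequal steps. The construction allows any smooth schedule fixed in advance.

**Corollary 4 (Graded grids).** *Let $\tau$ be a smooth increasing diffeomorphism of $[0,T]$. Theorem 1 and Corollary 2 hold on the grids $t_n=\tau(nT/N)$ if each method has $\Sigma=\{j\ge p\}$, where $p$ is its order. This includes the first three rows of the table.*

Obzherin and Khrulkov also consider uniformly smooth families of fields indexed by $h$. In that class we can remove all orders at once.

**Corollary 5 (Faster than every power).** *Let $\rho,v,I$ be as in Theorem 1, and take one method of order $p$ with $\beta_p\ne0$. There are fields $w^{(h)}$, jointly smooth in $(h,t,x)$ up to $h=0$, that satisfy conclusions 1 and 2 and, for all $m$ and $q$,*
$$\|\Phi_N^{w^{(T/N)}}-\Phi^v\|_{C^m}=O(N^{-q}).$$

**Scope and relation to earlier work.** The constructions of Obzherin and Khrulkov (2026a,b) treat structured laws, such as Gaussian, elliptical and radial ones. Hines (2026) gains one Runge–Kutta order for a contracting planar Gaussian with a fixed rotation. Both obtain exactness in such examples with step-dependent fields. Our results need no symmetry of the path. They are existence results and require the exact density. The correction and the error constants may be large, so we claim no gain at small step counts.

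## 6. Conclusions

For standard Runge–Kutta solvers in dimension at least two, the marginal path places no limit on the terminal order. Outside the identically uniform case, we have shown that a prescribed pairing places none either. We have not proved that one field independent of $N$ serves all $q$. That question, quantitative bounds on the correction, and unbounded state spaces are left open.

---

# Supplementary Material

**Notation and scope.** We fix a nondegenerate family, indexed by $\nu$, and put $k=q-1$. Function spaces carry the $C^\infty$ topology. A *relabelling* is a diffeomorphism of $\mathbb T^d$ with Jacobian determinant one. The *level* of a term is its power of $h$.

| Symbol | Meaning |
|---|---|
| $\mathfrak X$ | Smooth vector fields on $\mathbb T^d$ |
| $g^*Z$ | The pullback $(\nabla g)^{-1}Z\circ g$ |
| $e^X$ | Time-one flow of $X\in\mathfrak X$ |
| $\operatorname{Div}\psi$ | The divergence-free field $(\sum_b\partial_b\psi^{ab})_a$ of a skew matrix field $\psi$ |
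| $\delta_y$ | Dirac mass at $y$ |

Skew matrix fields are pulled back as bivectors. Both $\operatorname{Div}$ and $\operatorname{div}$ then commute with relabellings.

**Reading the supplement.** Appendix A defines the error group. Appendix B solves for small errors and Appendix C for large ones. Appendix D combines them. Appendix E treats the examples and counterexamples.

## A. Labellings, the Error Group, and Its Variation

### A.1 Labellings

A *labelling* of a path is a smooth family of diffeomorphisms $\phi_t$ with $\rho_t(\phi_t)\det\nabla\phi_t=1$. Its velocity $w=\dot\phi\circ\phi^{-1}$ is a representative.

Let $\sigma$ be a smooth positive probability density, let $\sigma_i$ be its marginal in the first $i$ coordinates, and put $\sigma_0=1$. The Knothe–Rosenblatt map
$$K_\sigma(x)_i=\frac{\int_0^{x_i}\sigma_i(x_1,\dots,x_{i-1},s)\,ds}{\sigma_{i-1}(x_1,\dots,x_{i-1})}$$
is a diffeomorphism of $\mathbb T^d$ with determinant $\sigma$. Composing the flow of any representative with $K_{\rho_0}^{-1}$ therefore gives a labelling.

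For a diffeomorphism $f$ near the identity, $\mathcal R(f)=K_{f_\#dy}\circ f$ is a relabelling. We have $\mathcal R(\mathrm{Id})=\mathrm{Id}$, and $\mathcal R(f\circ g)=\mathcal R(f)\circ g$ for relabellings $g$. For small $F(t,y)\in\mathbb R^d$, define
$$\phi^F_t=\phi_t\circ\mathcal R(\mathrm{Id}+F_t).\tag{2}$$
Every labelling near $\phi$ has this form. A time cutoff $\chi$ gives a labelling $\phi^{\chi F}$ that interpolates between $\phi$ and $\phi^F$. A prime will denote a first variation. The identity for $\mathcal R(f\circ g)$ shows that
$$F'=\nabla(\mathrm{Id}+F)\operatorname{Div}\psi\quad\Longrightarrow\quad(\phi^F)'=\nabla\phi^F\operatorname{Div}\psi.\tag{3}$$

### A.2 The error group

Put
$$\mathfrak g=\bigoplus_\nu\ \bigoplus_{j\in\Sigma_\nu,\ j\le k}h^j\mathfrak X .$$
Here $h$ is formal, $h^{k+1}=0$, and brackets are taken separately for each $\nu$. This Lie algebra is nilpotent. In each summand $\nu$, vector fields act as derivations on $C^\infty(\mathbb T^d)[h]/(h^{k+1})$. Thus $G=\exp\mathfrak g$ is a group of tuples of differential operators. The exponential, logarithm and product are given by finite formulas, and we identify $G$ with $\mathfrak g$ as a topological space.

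For a labelling $\phi$ with velocity $w$, define $Y(t)\in\mathfrak g$ by its coefficients $Y_{\nu,j}=\phi_t^*E_{\nu,j}[w]$. The *error* $\Theta_{[a,t]}[\phi]\in G$ is the solution of
$$\partial_t\Theta=\Theta Y(t),\qquad\Theta_{[a,a]}=1.$$
It is a finite sum of iterated integrals.

**Lemma 6 (Meaning of the error).** *For each method $\nu$ and smooth function $f$,*
$$f\circ\phi_T^{-1}\circ\Phi_N^w\circ\phi_0=(\Theta_{[0,T]})_\nu f+O(h^{k+1})$$
*in every $C^m$, uniformly on compact sets of labellings. In particular, $\Theta_{[0,T]}=1$ implies $\|\Phi_N^w-\Phi^w\|_{C^m}=O(h^{k+1})$.*

*Proof.* One step and the corresponding flow of $w+\sum_{j\le k}h^jE_j$ are smooth in $(h,t,x)$ and have the same Taylor coefficients through $h^{k+1}$. They therefore differ by $O(h^{k+2})$ in $C^m$. Both are $\mathrm{Id}+O(h)$ in $C^{m+1}$, so they act on bounded sets of $m$-jets with Lipschitz constant $1+O(h)$. The discrete Gronwall inequality gives a terminal difference $O(h^{k+1})$.

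Write the modified flow as $\phi_t\circ\theta_t\circ\phi_0^{-1}$. Then $\partial_t(f\circ\theta_t)=(Y_\nu f)\circ\theta_t$. Integrating this identity $k+1$ times proves the claim. ∎

Three rules follow from the definitions.

- **Concatenation:** $\Theta_{[a,c]}=\Theta_{[a,b]}\Theta_{[b,c]}$.
- **Relabelling:** $\Theta[\phi\circ g]=g^*\Theta[\phi]$ for a time-independent relabelling $g$.
- **Dilation:** running a labelling $\lambda>0$ times as fast replaces its error by $\Delta_\lambda\Theta$, where $\Delta_\lambda$ is the automorphism $h\mapsto\lambda h$.

The last rule holds because a step of length $h$ for $\lambda w_{\lambda t}$ is a step of length $\lambda h$ for $w$. The same scaling shows that $Y_{\nu,j}$, as a polynomial in $(\nabla\phi)^{-1}$ and the derivatives of $\phi$, has exactly $j+1$ time derivatives in each monomial.

### A.3 The first variation

For a time-dependent spatial differential operator $L$ with values in $\mathfrak g$, put $\mathcal DL=\partial_tL+\operatorname{ad}_Y\circ L$. Then
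$$\partial_t(\operatorname{Ad}_{\Theta_{[a,t]}}L)=\operatorname{Ad}_{\Theta_{[a,t]}}\mathcal DL.\tag{4}$$

**Lemma 7 (Response operator).** *There is a spatial differential operator $P=P[\phi](t)$, from skew matrix fields to $\mathfrak g$, with the following property. If $\phi'=\nabla\phi\operatorname{Div}\psi$ and $\psi$ has compact time support in $(a,b)$, then*
$$\Theta_{[a,b]}'\Theta_{[a,b]}^{-1}=\int_a^b\operatorname{Ad}_{\Theta_{[a,t]}}P(t)\psi_t\,dt.\tag{5}$$
*Moreover:*

*(i) The coefficients of $\mathcal D^iP$ are polynomials in $(\nabla\phi)^{-1}$ and the derivatives of $\phi$ at $(t,y)$. Its spatial order is bounded independently of $i$.*

*(ii) Each monomial of $P$ at level $j$ has exactly $j+1$ time derivatives.*

*(iii) $\mathcal D^iP[\phi\circ g]\circ g^*=g^*\circ\mathcal D^iP[\phi]$ for every relabelling $g$.*

*(iv) If $l\in J_\nu$, then $(\int Y_{\nu,l}\,dt)'=\int P_{\nu,l}\psi\,dt$.*

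*Proof.* Differentiating $\partial_t\Theta=\Theta Y$ gives $\partial_t(\Theta'\Theta^{-1})=\operatorname{Ad}_\Theta Y'$. Write $Y'=\sum_iL_i\partial_t^i\psi$, with spatial operators $L_i$. Integration by parts and (4) give (5) with $P=\sum_i(-\mathcal D)^iL_i$.

The operation $\partial_t$ keeps the level and spatial order and adds one time derivative. Composition with $\operatorname{ad}_{h^jY_j}$ adds $j\ge1$ to the level, one to the spatial order, and $j+1$ time derivatives. Since levels stop at $k$, this proves (i). It also proves (ii), because level $j$ of $L_i$ has $j+1-i$ time derivatives. All these constructions commute with relabelling, which gives (iii). No product of two or more terms has its level in $J_\nu$, which gives (iv). ∎

## B. Point Responses and Exact Local Correction

An operator on scalar functions can be written uniquely as $L=\sum_\gamma\partial^\gamma\circ c_\gamma$. Then $L\delta_y=\sum_\gamma c_\gamma(y)\partial^\gamma\delta_y$. We identify this distribution with its *symbol*, the polynomial $\sum_\gamma c_\gamma(y)\xi^\gamma$. If the symbol is the same polynomial $\zeta$ for all $y$ in an open set, then $L=\zeta(\partial)$ there.

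### B.1 Two preliminary facts

**Lemma 8 (Invariant symbols).** *Let $V$ be a finite-dimensional space of distributional vector fields supported at $0$. Suppose $[X,V]\subset V$ for every smooth divergence-free $X$ with $X(0)=0$, and $\operatorname{div}V\ne0$. Then the symbols of $V$ generate the module $\mathbb R[\xi]^d$.*

*Proof.* Only germs of $X$ matter. Every divergence-free germ extends to the torus, by cutting off a local skew potential.

Suppose the values $\zeta(0)$, $\zeta\in V$, do not span $\mathbb R^d$. Then a nonzero constant covector annihilates $V$. In suitable linear coordinates it is $dy_1$. For any germ $f$ with $f(0)=0$, the field
$$X=\Big(f,\,-\int_0^{y_2}\partial_1f\,dy_2,\,0,\dots,0\Big)$$
is divergence-free and vanishes at $0$. Hence
$$0=\langle[X,\zeta],dy_1\rangle=-\langle\zeta,df\rangle\qquad(\zeta\in V).$$
This says $\operatorname{div}V=0$, a contradiction.

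The values $\zeta(\xi)$ therefore span $\mathbb C^d$ for all complex $\xi$ near zero. Linear fields $X$ show that $V$ is invariant under $\mathfrak{sl}_d(\mathbb R)$. Its complexification is thus invariant under $\zeta(\xi)\mapsto S\zeta(S^\top\xi)$ for $S\in SL_d(\mathbb C)$. Since $d\ge2$, every orbit in $\mathbb C^d$ comes arbitrarily close to zero. So the values span $\mathbb C^d$ at every $\xi$.

The $d\times d$ minors of the symbols consequently have no common complex zero. By the Nullstellensatz, a polynomial combination of them equals one. Cramer's rule, followed by taking real parts, finishes the proof. ∎

The next lemma is the only place where the stability function enters.

**Lemma 9 (Generating orders respond).** *Let $\sigma$ be a smooth positive probability density with $\nabla\sigma(x_0)\ne0$. Let $\Omega$ be an open neighborhood of $x_0$, and let $l\in J_\nu$. There are a labelling $\varphi$ of the constant path $\sigma$, a point $(s,y)$ with $\varphi_s(y)\in\Omega$, and a skew matrix $e$ such that*
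$$\operatorname{div}\big(P_{\nu,l}[\varphi](s)\,e\delta_y\big)\ne0.$$

*Proof.* Suppose not. Then $\operatorname{div}\circ P_{\nu,l}[\varphi](s)$ vanishes on $\varphi_s^{-1}(\Omega)$ for every such labelling. We omit $\nu$.

Put $c=-\nabla\sigma(x_0)$. On a short interval about $s=0$, the point $x_0+sc$ lies in $\Omega$, and
$$\vartheta(s)=-\partial_s\log\sigma(x_0+sc)>0.$$
Choose a labelling with
$$\varphi_s(0)=x_0+sc,\qquad\nabla\varphi_s(0)=\operatorname{diag}\big(1/\sigma(x_0+sc),1,\dots,1\big).$$
To obtain it, compose $K_\sigma^{-1}$ with relabellings having prescribed value and derivative at $0$. The required derivatives lie in $SL_d(\mathbb R)$. Flows of traceless linear fields, cut off through their potentials, realize any smooth path of such derivatives. Translations supply the values.

Take $X=\operatorname{Div}\psi_0$ equal to $(y_1,-y_2,0,\dots,0)$ near $0$, and a nonzero bump function $b(s)$ in the interval. Set $\varphi_s^\mu=\varphi_s\circ e^{\mu b(s)X}$ for $\mu\in\mathbb R$. Its variation in $\mu$ has potential $b\psi_0$. By Lemma 7(iv) and our assumption,
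$$H(\mu)=\int\operatorname{div}Y_l[\varphi^\mu](s,0)\,ds$$
is constant. We now compute $H$.

Along the trajectory $x_0+sc$, the velocity $w$ of $\varphi^\mu$ satisfies
$$w=c,\qquad\nabla w=\operatorname{diag}(\vartheta+\mu\dot b,\,-\mu\dot b,\,0,\dots,0).$$
A Runge–Kutta step and all its stages are exact on this trajectory. The Jacobian of the step is the same method applied to the diagonal variational equation.

Recall that $E_j$ is the $h^{j+1}$ coefficient of the difference between the step and the flow of $w+\sum_{i<j}h^iE_i$. Induction on $j$ shows that $E_j=0$ along the trajectory and that $\nabla E_j$ is diagonal there. Its entries are $m_j(\alpha)$, where $\alpha$ is the corresponding entry of $\nabla w$ and $m_j(\alpha)z$ is the $j$th modified coefficient of $\dot z=\alpha(s)z$. Since $\operatorname{div}Y_l=(\sigma^{-1}\operatorname{div}(\sigma E_l))\circ\varphi^\mu$, we get
$$H(\mu)=\int\big[m_l(\vartheta+\mu\dot b)+m_l(-\mu\dot b)\big]\,ds.$$

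By time scaling, $m_l$ is a polynomial of weight $l+1$ when $\alpha^{(i)}$ has weight $i+1$. For constant $\alpha$ it equals $\beta_l\alpha^{l+1}$. Thus
$$m_l(\alpha)=\beta_l\alpha^{l+1}+\gamma\alpha^{l-1}\dot\alpha+(\text{terms of degree at most }l-1).$$
The second term is a total derivative, so its contribution to $H$ does not depend on $\mu$. The leading term of the polynomial $H$ is therefore
$$2\beta_l\mu^{l+1}\!\int\dot b^{\,l+1}ds\quad(l\text{ odd}),\qquad(l+1)\beta_l\mu^l\!\int\vartheta\,\dot b^{\,l}\,ds\quad(l\text{ even}).$$
Both are nonzero because $\beta_l\ne0$. This contradicts the constancy of $H$. ∎

### B.2 A differential right inverse

In this subsection and the next, $I$ is a bounded open interval and $\bar\phi$ labels a path $\rho$ on $\bar I$. We assume that $\rho_t$ is nonuniform for some $t\in I$.

**Lemma 10 (Right inverse on a patch).** *There are a labelling $\phi^0$, a time $t_0\in I$ with $\phi^0_{t_0}=\bar\phi_{t_0}$, a neighborhood $\mathcal U_1$ of $\phi^0$, an open interval $I_1\Subset I$ about $t_0$, and an open ball $B$ with the following property. For $\phi\in\mathcal U_1$ and $t\in I_1$, there are finitely many spatial differential operators $Q_i$ such that*
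$$\sum_i(\mathcal D^iP)\,Q_iZ=Z\qquad\text{for all }Z\in\mathfrak g\text{ supported in }B.\tag{6}$$
*Their coefficients are fixed smooth functions of finitely many derivatives of $\phi$ at $(t,y)$.*

Identity (6) solves the linearized problem. Take $\eta\in C_c^\infty(I_1)$ with integral one. By (4), (5) and integration by parts,
$$\psi_t=\sum_i(-\partial_t)^i\big[\eta(t)\,Q_i(t)\operatorname{Ad}_{\Theta_{[a,t]}}^{-1}Z\big]\quad\text{gives}\quad\Theta_{[a,b]}'\Theta_{[a,b]}^{-1}=Z\tag{7}$$
whenever $I_1\subset[a,b]$.

*Proof.* For $0\le l\le k$, define
$$\mathcal V_l(\phi,t,y)=\operatorname{span}\big\{\mathcal D^iP[\phi](t)\,e\delta_y:\ i\ge0,\ e\text{ skew}\big\}\pmod{h^{l+1}}.$$
By Lemma 7(i), the dimensions of these spaces are bounded and lower semicontinuous. Choose $(\phi^0,t_0,y_0)$ to maximize $\sum_l\dim\mathcal V_l$ on the nonempty open set where $t\in I$ and $\nabla\rho_t(\phi_t(y))\ne0$. By Lemma 7(iii), we may relabel so that $\phi^0_{t_0}=\bar\phi_{t_0}$.

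On a product neighborhood $\mathcal U_0\times I_0\times B$ of this point, every $\mathcal V_l$ has constant dimension. After shrinking the neighborhood, a fixed finite list of generators is a basis of $\mathcal V_l$, with a fixed minor bounded away from zero.

Choose $t_-<t_+$ in $I_0$ and an open interval $I_1\Subset(t_-,t_+)$ containing $t_0$. By (4), the space $\operatorname{Ad}_{\Theta_{[t_-,t]}}\mathcal V_l$ has a smooth basis whose time derivatives stay in that space. The space is therefore independent of $t$:
$$\operatorname{Ad}_{\Theta_{[t_-,t]}[\phi]}\mathcal V_l(\phi,t,y)=\mathcal V_l(\phi,t_-,y)\qquad(\phi\in\mathcal U_0,\ t_-\le t\le t_+,\ y\in B).\tag{8}$$
Using a cutoff in (2), choose $\mathcal U_1\subset\mathcal U_0$ so small that each of its members agrees on $I_1$ with a member of $\mathcal U_0$ that equals $\phi^0$ near $t_-$.

We prove three statements by induction on $l$. They are trivial for $l=0$.

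- $(a_l)$ On $\mathcal U_1\times I_1\times B$, the symbols of $\mathcal V_l$ form one fixed space $W_l$.
- $(b_l)$ If $l\in\Sigma_\nu$, then $W_l$ contains an element $h^l\zeta$ with $\operatorname{div}\zeta_\nu\ne0$.
- $(c_l)$ $W_l$ generates, over $\mathbb R[\xi]$, all $\mathfrak g$-valued symbols modulo $h^{l+1}$.

*Step 1: $(a_l)$ and $(c_l)$ imply (6) modulo $h^{l+1}$.* Let $\mathcal D^{i_n}P\,e_n\delta_y$ be the chosen basis. A fixed $\zeta\in W_l$ has coordinates $r_n(\phi,t,y)$ in this basis. By Cramer's rule they are smooth functions of finitely many derivatives of $\phi$. Comparison of symbols gives
$$\sum_n\mathcal D^{i_n}P\,(e_nr_nf)=\zeta(\partial)f$$
for $f$ supported in $B$. By $(c_l)$, each constant symbol is a polynomial combination of such $\zeta$. Composing on the right with the corresponding constant-coefficient operators gives the $Q_i$.

It remains to carry out the induction. Assume the three statements below level $l$.

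*Step 2: the space is constant.* Put $W_y=\mathcal V_l(\phi^0,t_-,y)$. Let $Z\in\mathfrak g$ be supported in $B$. By Step 1 at level $l-1$ and (7), some $\psi$ with time support in $I_1$ gives $\Theta'\Theta^{-1}=Z+O(h^l)$ at $\phi^0$. Here $\Theta$ denotes the error over $[t_-,t_+]$.

For small $r$, let $\Theta(r)$ be the error of $\phi_t^0\circ e^{r\operatorname{Div}\psi_t}$. This labelling equals $\phi^0$ near $t_\pm$. Applying (8) to it and to $\phi^0$ shows that $\operatorname{Ad}_{\Theta(r)\Theta(0)^{-1}}$ preserves $W_y$. Differentiate at $r=0$. Terms of level at least $l$ act as zero modulo $h^{l+1}$, so $[Z,W_y]\subset W_y$.

Only the germ of $Z$ at $y$ matters. Hence $W_y$ is invariant under all of $G$. Equation (8) and the choice of $\mathcal U_1$ now give $\mathcal V_l(\phi,t,y)=W_y$ on $\mathcal U_1\times I_1\times B$.

By Lemma 7(iii), $W_y=g^*W_{g(y)}$ for relabellings $g$ near the identity. Small translations show that the symbols do not depend on $y$, which is $(a_l)$. Flows fixing $y$ show that $W_l$ has the invariance required in Lemma 8.

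*Step 3: levels $l\in\Sigma_\nu\setminus J_\nu$.* Write $l=j+j'$ with $j,j'\in\Sigma_\nu$. Truncation maps $W_l$ onto $W_j$. By $(b_j)$, the space $W_l$ therefore contains $h^j\zeta+O(h^{j+1})$ with $\operatorname{div}\zeta_\nu\ne0$. Bracket this with $h^{j'}\partial_1$, placed in summand $\nu$. By Step 2 the result, $h^l\partial_1\zeta_\nu$, belongs to $W_l$. It lies in summand $\nu$ alone and has nonzero divergence.

*Step 4: levels $l\in J_\nu$.* Apply Lemma 9 with $\sigma=\rho_{t_0}$ and $\Omega=\phi^0_{t_0}(B)$. After a time shift and a relabelling, we may assume $s=0$, $\varphi_0=\phi^0_{t_0}$ and $y\in B$. For small $\lambda$, the labelling
$$t\mapsto\phi_t^0\circ\varphi_0^{-1}\circ\varphi_{\lambda(t-t_0)}$$
lies in $\mathcal U_1$. Its response $P(t_0)e\delta_y$, taken modulo $h^{l+1}$, thus belongs to $W_l$.

This response is a polynomial in $\lambda$, so all its coefficients belong to $W_l$. By Lemma 7(ii), its level $j$ has degree at most $j+1$, with coefficient $P_j[\varphi](0)e\delta_y$ in that degree. The coefficient of $\lambda^{l+1}$ is therefore $h^lP_l[\varphi](0)e\delta_y$. Its $\nu$-component has nonzero divergence. With Step 3, this proves $(b_l)$.

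*Step 5: generation.* Let $V$ be the kernel of the truncation $W_l\to W_{l-1}$. For each $\nu$ in Step 3, apply Lemma 8 to the intersection of $V$ with summand $\nu$. At most one $\nu$ has $l\in J_\nu$, since the generating orders are disjoint. For that $\nu$, apply Lemma 8 to the projection of $V$ onto its summand. It follows that $V$ generates all symbols of level $l$. Together with $(c_{l-1})$, this gives $(c_l)$.

Step 1 with $l=k$ completes the proof. ∎

### B.3 Nonlinear correction

We use the surjective Nash–Moser theorem (Hamilton, 1982, Part III, Theorem 1.1.3). *A smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally surjective if its derivative has a smooth tame family of right inverses.*

We also use the basic examples from Part II of that paper. Smooth functions on a compact manifold, with or without boundary, form a tame space. Nonlinear differential operators, composition and inversion of diffeomorphisms, and composites of such maps are smooth tame. Integration in one variable is a tame linear map.

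**Proposition 11 (Small errors can be prescribed).** *There are a labelling $\hat\phi$, equal to $\bar\phi$ near the ends of $I$, and a cutoff $\chi\in C_c^\infty(I)$ such that*
$$\mathcal F(F)=\log\Theta_{\bar I}[\hat\phi^{\chi F}],\qquad F\in C^\infty(\bar I\times\mathbb T^d;\mathbb R^d),$$
*has surjective derivative on a neighborhood of $F=0$. The image of that neighborhood contains a neighborhood of $\mathcal F(0)$ in $\mathfrak g$.*

*Proof.* Take the data of Lemma 10. Cover the torus by finitely many balls $B-a_n$, and choose open intervals $I^n\Subset I_1$ with disjoint closures. Put $g_t=\bar\phi_t^{-1}\circ\phi_t^0$, so that $g_{t_0}=\mathrm{Id}$, and define
$$\hat\phi_t(y)=\bar\phi_t\big(g_{\kappa(t)}(y+a(t))\big).$$
Here $\kappa:\bar I\to I$ and $a:\bar I\to\mathbb R^d$ are smooth, with $\kappa(t)=t$ on $I_1$ and $a=a_n$ on $I^n$. Near the ends of $I$, we take $\kappa=t_0$ and $a=0$. Choose $\chi=1$ on $I_1$.

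For small $F$, the labelling $\hat\phi^{\chi F}$ agrees on $I^n$ with a member of $\mathcal U_1$ composed with translation by $a_n$. By Lemma 7(iii), identity (6) holds there for fields supported in $B-a_n$.

Split any $Z\in\mathfrak g$ by a fixed partition of unity subordinate to these balls. Apply (7) to the $n$th piece within $I^n$, and add the potentials. Formula (3) then gives a variation $F'$, supported where $\chi=1$, with $\Theta'\Theta^{-1}=Z$. To prescribe $\mathcal F'$, take
$$Z=\sum_{i\ge0}\frac{\operatorname{ad}_{\mathcal F}^i\mathcal F'}{(i+1)!},$$
which is a finite sum with an invertible, unipotent dependence on $\mathcal F'$.

Both $\mathcal F$ and this right inverse of $D\mathcal F$ are finite composites of the smooth tame operations listed above. The Nash–Moser theorem applies. ∎

## C. Loops at a Frozen Density

Fix a smooth positive nonuniform density $\sigma$ and a diffeomorphism $\phi_*$ with $\sigma(\phi_*)\det\nabla\phi_*=1$. A *loop* is a labelling of the constant path $\sigma$, on any compact interval, that equals $\phi_*$ near both ends.

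**Proposition 12 (Loops produce every error).** *Every element of $G$ is the error of a loop.*

*Proof.* Let $S$ be the set of loop errors. It is a semigroup by concatenation, and it is invariant under dilations. Proposition 11, applied to the constant labelling, shows that it has nonempty interior.

Its closure is invariant under every relabelling $g$ joined to the identity by a smooth path of relabellings. To see this, move from $\phi_*$ to $\phi_*\circ g$, run a given loop composed with $g$, and move back. By dilation, the errors of the first and last parts tend to $1$ as those parts are slowed down.

Let $G_l$ and $S_l$ be the images of $G$ and $S$ modulo $h^{l+1}$. The properties just listed pass to $S_l$. We prove $S_l=G_l$ by induction, starting from the trivial group $G_0$.

The kernel of $G_l\to G_{l-1}$ is the central subgroup $\exp(h^l\mathfrak X^n)$, where $n$ counts the methods with $l\in\Sigma_\nu$. Put
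$$C=\{Z\in\mathfrak X^n:\exp(h^lZ)\in\overline{S_l}\}.$$
This is a closed convex cone, invariant under the relabellings above. It has nonempty interior. Indeed, by induction an interior point of $S_l$ can be multiplied by an element of $S_l$ that inverts it modulo $h^l$. The product is an interior point of $S_l$ lying in the kernel.

Suppose $C\ne\mathfrak X^n$. By Hahn–Banach, a nonzero continuous linear functional is nonnegative on $C$, and hence positive on its interior. Averaging it over translations gives a functional
$$\Lambda(Z)=\sum_\nu c_\nu\cdot\int Z_\nu\,dy,\qquad c_\nu\in\mathbb R^d,$$
with the same two properties. In particular, some $c_\nu$ is nonzero. After permuting coordinates, assume its first component $c_{\nu,1}$ is nonzero.

Push $Z\in C$ forward by the shear $g(y)=y+r\sin(2\pi y_2)e_1$. Then
$$0\le\Lambda(g_*Z)=\Lambda(Z)+2\pi r\sum_\nu c_{\nu,1}\int\cos(2\pi y_2)\,(Z_\nu)_2\,dy$$
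for every real $r$. The last sum must vanish on $C$. It is a nonzero linear functional and $C$ has interior, so this is impossible. Thus $C=\mathfrak X^n$.

With the induction hypothesis, this shows that $S_l$ is dense in $G_l$. For any $\Gamma\in G_l$, the nonempty open set $\Gamma(\operatorname{int}S_l)^{-1}$ meets $S_l$. Hence $\Gamma\in S_lS_l\subset S_l$. ∎

## D. Terminal Cancellation and Its Extensions

*Proof of Theorem 1.* Nonuniformity is an open condition in time. Choose an open interval $I'\Subset I$ and a time $t_1\in I$ with $t_1>\sup I'$, so that $\rho_t$ is nonuniform on $I'$ and at $t_1$. Take a labelling of $v$, and replace it on $I'$ by the labelling from Proposition 11. Call the result $\phi$. We first insert near $t_1$ an error close to
$$\exp Z_*=\Theta_{[0,t_1]}[\phi]^{-1}\,\Theta_{[t_1,T]}[\phi]^{-1}.$$

*A loop with zero error.* Freeze the density at $\rho_{t_1}$, with $\phi_*=\phi_{t_1}$. Take the loop given by Proposition 11, with its cutoff $\chi$. Follow it by a loop with the inverse error, which exists by Proposition 12. Write the combined loop as $\phi_{t_1}\circ g_s$, $0\le s\le L$. Define
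$$\mathcal G(\varepsilon,F)=\log\Theta_{[0,L]}\big[s\mapsto\phi_{t_1+\varepsilon s}\circ g_s\circ\mathcal R(\mathrm{Id}+\chi(s)F_s)\big].\tag{9}$$
This map is smooth near $(0,0)$. By construction, $\mathcal G(0,0)=0$ and $D_F\mathcal G(0,0)$ is onto.

*Adjusting the loop.* We seek $F(\varepsilon)=\sum_{n=1}^k\varepsilon^nF_n$ such that
$$\mathcal G(\varepsilon,F(\varepsilon))=\Delta_\varepsilon Z_*+O(\varepsilon^{k+1})\tag{10}$$
in every $C^m$. Both sides vanish at $\varepsilon=0$. The coefficient of $\varepsilon^n$ on the left is $D_F\mathcal G(0,0)F_n$ plus terms determined by $F_1,\dots,F_{n-1}$. Surjectivity lets us choose the $F_n$ in turn.

*Inserting the loop.* For small $\varepsilon>0$, replace $\phi$ on $[t_1,t_1+\varepsilon L]\subset I$ by the family in (9), with $F=F(\varepsilon)$ and $s=(t-t_1)/\varepsilon$. The result is a smooth labelling of $\rho$. By dilation and (10), its error on this interval is
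$$\exp\big(\Delta_{1/\varepsilon}\mathcal G(\varepsilon,F(\varepsilon))\big)=\exp(Z_*+O(\varepsilon)),$$
because no level exceeds $k$. Its error $\Gamma_\varepsilon$ on $[t_1,T]$ therefore tends to $\Theta_{[0,t_1]}[\phi]^{-1}$ as $\varepsilon\to0$.

*Removing the remainder.* By Proposition 11 and concatenation, perturbations inside $I'$ give the error on $[0,t_1]$ any value in a neighborhood of $\Theta_{[0,t_1]}[\phi]$. This neighborhood does not depend on $\varepsilon$. Fix $\varepsilon$ so small that it contains $\Gamma_\varepsilon^{-1}$, and make the corresponding perturbation. The total error is now exactly $1$.

Let $w$ be the velocity of the final labelling. No choice above involves $N$. The labelling agrees with that of $v$ outside a compact subset of $I$, which proves conclusions 1 and 2. Lemma 6 proves conclusion 3. ∎

*Proof of Corollary 2.* If $\rho_t\equiv1$ for all $t$, take $w=0$. Otherwise apply Theorem 1 to any representative, such as the velocity of $K_{\rho_t}^{-1}$. Coupling by the initial point bounds $W_2$ by $\|\Phi_N^w-\Phi^v\|_{C^0}$. For large $N$, the map $\Phi_N^w$ is a diffeomorphism and
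$$\rho_N^w=(\rho_0/\det\nabla\Phi_N^w)\circ(\Phi_N^w)^{-1}.$$
The $C^{m+1}$ estimate for the map gives the $C^m$ estimate for the density. ∎

*Proof of Corollary 4.* Use the time variable $r=\tau^{-1}(t)$. A graded step of a method of order $p$ becomes a smooth one-step method of order $p$, with uniform step $h$, for the field $\tau'(r)w_{\tau(r)}$.

The step is unchanged by an affine change of $t$. Its modified coefficients are therefore polynomials in the jets of this field and in the ratios $\kappa_i=\tau^{(i+1)}/\tau'$, $i\ge1$. They are homogeneous under scaling of $r$ when $\kappa_i$ counts as $i$ time derivatives. They reduce to $E_j$ when all $\kappa_i$ vanish. Their levels are at least $p$, so the error still belongs to $G$.

Two points in the proof change. In Step 4 of Lemma 10, terms at level $j$ containing a $\kappa_i$ have degree at most $j$ in $\lambda$. The extracted coefficient is thus the same uniform-grid response as before. In (9), the rescaled ratios are $\varepsilon^i\kappa_i(r_1+\varepsilon s)$, with $r_1=\tau^{-1}(t_1)$. They are smooth in $\varepsilon$ and vanish at $\varepsilon=0$. Hence Lemma 9 and Proposition 12 are needed only for uniform grids, and the remaining steps apply unchanged. ∎

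*Proof of Corollary 5.* Run the proof of Theorem 1 with $k=p$. Only $\beta_p\ne0$ is used. Keep the inserted loop fixed, and let $F$ be the parameter of the final perturbation in $I'$. Write $Z_j(F)$ for level $j$ of $\log\Theta_{[0,T]}$, now for all $j\ge p$. By the construction and Proposition 11, there is $F_0$ with $Z_p(F_0)=0$ and $DZ_p(F_0)$ onto.

Substitute $F=\sum_{n\ge0}h^nF_n$ into $\sum_jh^jZ_j(F)$. For $n\ge1$, the coefficient of $h^{p+n}$ is $DZ_p(F_0)F_n$ plus terms determined by $F_0,\dots,F_{n-1}$. We can therefore make every coefficient vanish. Borel's lemma gives a jointly smooth $F(h)$ with this Taylor series.

For every $k$ we then have $\sum_{j\le k}h^jZ_j(F(h))=O(h^{k+1})$ in every $C^m$. The labellings for $0\le h\le h_0$ form a compact family, so Lemma 6 gives the claim. ∎

## E. Solver Calculations and Counterexamples

**The table in Section 4.** On autonomous linear fields, $E_j[Ax]=\beta_jA^{j+1}x$. So $\beta_j\ne0$ implies $E_j\not\equiv0$. If a method of order $p$ has $\beta_p,\dots,\beta_{2p-1}\ne0$, then $\Sigma=\{j\ge p\}$ and $J=\{p,\dots,2p-1\}$.

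A method of order exactly one has $\beta_1=\sum_ib_ic_i-\frac12\ne0$. For an explicit method with $p$ stages and order $p$, the function $R$ is the Taylor polynomial of $e^z$ of degree $p$. Then
$$(\log R)'=1-\frac{z^pe^{-z}}{p!}+O(z^{2p+1}).$$
Dormand–Prince has $R=\sum_{i\le5}z^i/i!+z^6/600$ (Hairer and Wanner, 1996, Section IV.2), so
$$(\log R)'=1+\frac{z^5(1-z)e^{-z}}{600}+O(z^{11}).$$
All Taylor coefficients of $e^{-z}$ and $(1-z)e^{-z}$ are nonzero, which proves these two rows.

The trapezoidal and implicit midpoint rules are symmetric, so $E_j=0$ for odd $j$. They have $\log R=z+z^3/12+\cdots$, and hence $J=\{2\}$.

*Proof of Proposition 3.* (a) Take $\rho_t=1+\eta(t-t_*)^{d+1}\cos2\pi x_1$, with $t_*\in(0,T)$ and $\eta>0$ small. If (1) holds with $q>d$, then $w+\sum_{j\le d}h^jE_j$ represents $\rho$. One Euler step differs from its flow by $O(h^{d+2})$ in $C^1$. Change of variables at $t_*$ gives
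$$\det(I+h\nabla w_{t_*})=\frac1{\rho_{t_*+h}(x+hw_{t_*})}+O(h^{d+2})=1-\eta h^{d+1}\cos2\pi x_1+O(h^{d+2}).$$
The left side is a polynomial in $h$ of degree at most $d$, a contradiction.

(b) Put $a_w=\partial_tw+(\nabla w)w$. Taylor expansion of a second-order method gives
$$E_2=\beta_2(\nabla w)a_w+\gamma\big(\partial_ta_w+[w,a_w]\big),$$
where $\beta_2=\sum b_ia_{ij}c_j-\frac16$ and $\gamma=\frac12(\sum b_ic_i^2-\frac13)$. The leading terminal error is therefore
$$\int_0^TY_2\,dt=\beta_2\int_0^T\phi_t^*\big((\nabla w)a_w\big)\,dt+\gamma\big[\phi_t^*a_w\big]_0^T.\tag{11}$$
Conclusions 1 and 2 of Theorem 1 leave the last bracket unchanged. It is nonzero when $v=t^2e_1$ translates a nonuniform density, since $a_v=2te_1$.

If the order is exactly two and $\beta_2=0$, then $\gamma\ne0$, so (11) cannot vanish. One such method has $a_{21}=\frac13$, $a_{32}=\frac12$, $b_3=1$, and all other $a_{ij},b_i$ zero.

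(c) Heun and explicit midpoint both have $\beta_2=-\frac16$. Their values of $\gamma$ are $\frac1{12}$ and $-\frac1{24}$. For the same $v$, their errors (11) differ by a fixed nonzero field, so they cannot both vanish. ∎

## F. Attribution and Scope

**The problem is inherited.** Gauge freedom in diffusion models is discussed by Horvat and Pfister (2024). The fixed-path order question and the hierarchy (1) come from Obzherin and Khrulkov (2026a). Their three-step construction for spherical laws in odd dimension already separates terminal from stepwise accuracy, and it suggested our opening example. Their companion paper (2026b) propagates the leading density defect to the terminal time. Hines (2026) gives a criterion for cancelling the leading error of a finite-dimensional terminal statistic within a finite-dimensional family of fields.

**The numerical calculus is classical.** Modified equations are standard, and the operator notation for flows is that of Agrachev and Gamkrelidze (1978). The boundary term in (11) is the mechanism behind Butcher's (1969) effective order.

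**The control ideas have precedents.** Inverting an underdetermined operator by a differential operator and then applying Nash–Moser is Gromov's (1986) method. Alabau-Boussouira, Coron and Olive (2017) use it in control theory. Agrachev and Caponigro (2009) use Nash–Moser to control diffeomorphisms.

Linearizing about a nontrivial loop is Coron's return method, and the span of $\mathcal D^iP$ is an analogue of the Silverman–Meadows rank test; see Coron (2007) for both. Translating the torus so that each particle visits a useful patch appears in Nersesyan and Rissel (2022).

Nilpotent truncations, dilations and semigroup closures are familiar from Sussmann (1987) and Jurdjevic (1997). Cancellation by group averaging also underlies dynamical decoupling (Viola, Knill and Lloyd, 1999). Lemma 8 is an elementary relative of Rudakov's (1975) work on modules over divergence-free fields.

**What is added here.** The new step is to treat the solver's own error expansion as the quantity to be controlled, using only motions that preserve the marginals. Lemmas 9 and 10 derive its local controllability from the stability function, and Proposition 12 makes it global at a frozen density. We do not claim that nondegeneracy is necessary for every tableau, or that the corrections are practical to compute.
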